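# Factorial Growth of the Number of Solutions of Finite-Valued Variational Inclusions Involving $H(\cdot,\cdot)$-Accretive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the solutions of the system of set-valued variational inclusions of Junlouchai and Plubtieng in a $q$-uniformly smooth Banach space $X$. We keep their hypotheses and suppose that the set-valued $L$-contractions in the system have at most $k$ values. The largest possible number of solutions is exponential in $k$ if $LK(X)<1$ and is at least $k!$ if $LK(X)\ge 1$, where $K(X)$ is the finite Kottman constant. For one inclusion in an infinite-dimensional Hilbert space there are infinitely many further transitions. If $\ell_h\in(0,1)$ solves $t^2+t^{h+1}=1$, where $h=1,2,\dots$, then for $\ell_h<L<\ell_{h+1}$ the largest number of solutions is $(k!)^he^{O(k)}$.

## 1. Introduction

In 1994, Hassouni and Moudafi [1] used resolvents to approximate solutions of variational inclusions. In 2008, Verma [2] treated inclusions containing a set-valued term, and Zou and Huang [3] introduced $H(\cdot,\cdot)$-accretive operators. Zou and Huang [4] then proved that a system involving such operators has a unique solution. In 2012, Junlouchai and Plubtieng [5] considered $N$ inclusions coupled through set-valued contractions $U_1,\dots,U_N$.

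The existence proof in [5] chooses one value of each $U_i$ at every point and, in its estimate (3.21), treats this choice as a contraction. That step is not valid in general, although existence does follow from Nadler's theorem [6]. It suggests a question, however. If every $U_i$ is a union of $k$ single-valued contractions, then each choice of branches gives one solution, and there are at most $k^N$ solutions. How many can there be if we only know that $U_i(x)$ never has more than $k$ points?

The earlier results known to us are qualitative. In 1987, Ricceri [7] proved that the fixed point set of a contraction with closed convex values in a Banach space is an absolute retract. In 1994, Saint Raymond [8] studied when the fixed point set of a set-valued contraction is compact or a singleton. The closest result is that of Banakh and Novosad [9]: a finite-valued contraction of a complete metric space has finitely many fixed points.

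In this paper, we show that the maximal number of solutions passes from exponential to factorial growth exactly when the contraction constant $L$ reaches $1/K(X)$. This holds for every $N$ and every $q$-uniformly smooth space (Theorem 3.3). For $N=1$ in an infinite-dimensional Hilbert space, we also determine the power of $k!$ for all $L$ outside the sequence $\ell_2,\ell_3,\dots$. This power is an integer, and it increases by one across each of the points
$$\ell_1\approx0.7071,\qquad \ell_2\approx0.7549,\qquad \ell_3\approx0.7862,\qquad\dots$$
(Corollary 3.8). The same estimates hold for the maximal number of fixed points of an $L$-contraction with at most $k$ values.

## 2. Preliminaries

Throughout, $X\neq\{0\}$ is a real $q$-uniformly smooth Banach space, $1<q\le2$; that is, its modulus of smoothness is $O(t^q)$. We write $J_q(x)$ for the unique functional with $\langle x,J_q(x)\rangle=\|x\|^q$ and $\|J_q(x)\|=\|x\|^{q-1}$. Closed balls are denoted by $B(x,r)$, the Hausdorff metric by $D$, and the cardinality of $Z$ by $|Z|$.

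**Definition 2.1** (see [3]). Let $A,B:X\to X$ and $H:X\times X\to X$, and put $\widehat H(x)=H(Ax,Bx)$. An operator $M:X\to2^X$ is *$H(\cdot,\cdot)$-accretive* if $\langle u-v,J_q(x-y)\rangle\ge0$ whenever $u\in M(x)$ and $v\in M(y)$, and $\widehat H+\lambda M$ is onto for every $\lambda>0$.

**Definition 2.2.** A set-valued mapping $T$ is *$k$-valued* if $1\le|T(x)|\le k$ for all $x$. It is *$\kappa$-Lipschitz* if $D(T(x),T(y))\le\kappa\|x-y\|$ for all $x,y$.

By subdividing segments, one sees that a locally $\kappa$-Lipschitz mapping on $X$ is $\kappa$-Lipschitz.

**Definition 2.3** (see [10, 11]). For $m\ge2$, let
$$K_m(X)=\sup\Big\{\min_{i\ne j}\|y_i-y_j\|:\ y_1,\dots,y_m\in B(0,1)\Big\}.$$
This sequence is nonincreasing. Its limit $K(X)$ is the *finite Kottman constant*.

One has $K(X)=0$ in finite dimensions and $K(X)=\sqrt2$ in infinite-dimensional Hilbert spaces. For $1<p<\infty$, one has $K(L_p[0,1])=\max\{2^{1/p},2^{1-1/p}\}$ (see [12]).

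**Lemma 2.4** (Xu [13]). *There is $c_q>0$ such that, for all $x,y\in X$,*
$$\|x+y\|^q\le\|x\|^q+q\langle y,J_q(x)\rangle+c_q\|y\|^q.$$

**Lemma 2.5** (Kirszbraun [14]). *A Lipschitz mapping from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.*

**Lemma 2.6** (Ramsey; see [15]). *If the pairs of a set with at least $p^{pn}$ elements are colored with $p\ge2$ colors, then some $n$ elements have all their pairs of one color.*

The next lemma is a form of Kraft's inequality (see [16]). It follows at once by induction on $|Z|$.

**Lemma 2.7.** *Partition a finite set $Z$ into proper subsets, and repeat this on the pieces until only singletons remain. Give each piece a positive weight so that the weights in each partition sum to at most $1$. Let $w(z)$ be the product of the weights of the pieces containing $z$. Then $\sum_{z\in Z}w(z)\le1$.*

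Smoothness decides the borderline case $LK(X)=1$ through the following fact.

**Lemma 2.8.** *If $K(X)>0$, then $K_m(X)>K(X)$ for every $m\ge2$.*

*Proof.* Put $n=4m$. Fix $\tau\in(0,n/q)$ so small that $\rho:=(1-q\tau/n+c_q\tau^q)^{1/q}<1$. Given $y_1,\dots,y_n\in B(0,1)$, let $w=n^{-1}\sum_j\varepsilon_jy_j$, where the $\varepsilon_j$ are independent uniform signs.

For each $i$, with probability at least $1/4$ we have both $\varepsilon_i=1$ and $\sum_{j\ne i}\varepsilon_j\langle y_j,J_q(y_i)\rangle\ge0$. Hence some choice of signs gives $\langle w,J_q(y_i)\rangle\ge\|y_i\|^q/n$ for at least $m$ indices $i$. For these indices, Lemma 2.4 yields
$$\|y_i-\tau w\|^q\le(1-q\tau/n)\|y_i\|^q+c_q\tau^q\le\rho^q.$$
Thus $m$ of the points lie in a ball of radius $\rho$, and $K_m(X)\ge K_{4m}(X)/\rho\ge K(X)/\rho$. □

## 3. Main Result

Let $A_i,B_i:X\to X$, $H_i,S_i:X\times X\to X$ and $M_i,U_i:X\to2^X$ for $i=1,\dots,N$. Write $i'=N+1-i$. The system in [5] asks for $(a_1,\dots,a_N,u_1,\dots,u_N)$ such that
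$$u_i\in U_i(a_{i'}),\qquad 0\in S_i(a_i,u_i)+M_i(a_i),\qquad i=1,\dots,N.\tag{3.1}$$
For $N=1$, this is the inclusion $0\in S(a,u)+M(a)$, $u\in U(a)$, considered in [2].

Fix $L\in(0,1)$ and $k\ge1$. We assume the following for all $i$ and all $x,y,u,v\in X$, with positive constants.

- **(A1)** $\langle H_i(A_ix,u)-H_i(A_iy,u),J_q(x-y)\rangle\ge\alpha_i\|x-y\|^q$ and $\langle H_i(u,B_ix)-H_i(u,B_iy),J_q(x-y)\rangle\ge-\beta_i\|x-y\|^q$, where $\alpha_i>\beta_i$.
- **(A2)** $M_i$ is $H_i(\cdot,\cdot)$-accretive.
- **(A3)** $U_i$ is $k$-valued and $L$-Lipschitz.
- **(A4)** $H_i(A_i(\cdot),u)$ is $r_i$-Lipschitz and $H_i(u,B_i(\cdot))$ is $t_i$-Lipschitz.
- **(A5)** $\|S_i(x,u)-S_i(y,v)\|\le l_i\|x-y\|+m_i\|u-v\|$.
- **(A6)** $\langle S_i(x,u)-S_i(y,u),J_q(\widehat H_i(x)-\widehat H_i(y))\rangle\ge s_i\|x-y\|^q$.

We also assume that $\theta_1^i+\theta_2^i<1$ for some $\lambda_i>0$, where
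$$\theta_1^i=\frac{\big((r_i+t_i)^q-q\lambda_is_i+c_q\lambda_i^ql_i^q\big)^{1/q}}{\alpha_i-\beta_i},\qquad\theta_2^i=\frac{\lambda_im_i}{\alpha_i-\beta_i}.$$
Apart from the bound $k$, these are the hypotheses of [5, Theorem 3.3], with Lipschitz continuity in its usual sense. Let $\mathcal N_{X,N}(k,L)$ be the supremum of the number of solutions of (3.1) over all such data. We give $X^N$ the maximum norm.

**Theorem 3.1.** (i) *For such data there are $k$-valued $L$-Lipschitz mappings $G_i:X^N\to2^X$ such that the solutions of (3.1) correspond bijectively to the points $z\in X^N$ with*
$$z_i\in G_i(z),\qquad i=1,\dots,N.\tag{3.2}$$

(ii) *If $T:X\to2^X$ is $k$-valued and $\kappa$-Lipschitz with $0<\kappa<L$, then $\mathcal N_{X,N}(k,L)$ is at least the number of fixed points of $T$.*

*Proof.* (i) By [3], the resolvent $(\widehat H_i+\lambda_iM_i)^{-1}$ is single-valued on $X$ and $1/(\alpha_i-\beta_i)$-Lipschitz. Put
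$$F_i(a,u)=(\widehat H_i+\lambda_iM_i)^{-1}\big(\widehat H_i(a)-\lambda_iS_i(a,u)\big).$$
Then $0\in S_i(a,u)+M_i(a)$ if and only if $a=F_i(a,u)$. As in [5, (3.19)], Lemma 2.4 and (A4)–(A6) give
$$\|F_i(a,u)-F_i(b,v)\|\le\theta_1^i\|a-b\|+\theta_2^i\|u-v\|.$$
So $F_i(\cdot,u)$ has a unique fixed point $g_i(u)$, and $g_i$ is Lipschitz with constant $\theta_2^i/(1-\theta_1^i)<1$. Take $G_i(z)=U_i(g_{i'}(z_{i'}))$. The correspondence is $u_i=z_i$, $a_i=g_i(z_i)$.

(ii) Put $\mu=\kappa/L$ and take
$$A_i=B_i=I,\quad H_i(x,y)=x,\quad M_i=0,\quad S_i(a,u)=a-\mu u,\quad U_i=\mu^{-1}T.$$
Conditions (A1)–(A6) hold with $\alpha_i=r_i=s_i=l_i=1$, $m_i=\mu$ and $\beta_i=t_i=\lambda^2$, for any $\lambda\in(0,1)$. With $\lambda_i=\lambda$, we get $\theta_1^i+\theta_2^i=1-(1-\mu)\lambda+o(\lambda)$, which is less than $1$ for small $\lambda$. Each fixed point $z$ of $T$ gives the solution $a_i=z$, $u_i=z/\mu$. □

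The constants in (A1)–(A6), other than $k$ and $L$, are not needed again. For upper bounds it suffices to estimate the size of an arbitrary finite set $Z$ of solutions of (3.2). We use only the following consequence of the Lipschitz condition: for all $x\in X^N$, $y\in Z$ and $i$,
$$\text{there is }v\in G_i(x)\text{ with }\|v-y_i\|\le L\|x-y\|.\tag{3.3}$$

Lower bounds come from inserting small copies of one mapping into another. Call $S:X\to2^X$ an *$(n,j)$-block* if it has these properties:

- it is $j$-valued and has Lipschitz constant less than $L$;
- it equals $\{0\}$ outside a bounded set;
- it has $n$ fixed points near each of which it is constant, with at most two values.

The constant mapping $\{0\}$ is a $(1,j)$-block for every $j$.

**Lemma 3.2.** *If an $(n_j,j)$-block exists for each $j=2,\dots,k$, then $\mathcal N_{X,N}(k,L)\ge n_2\cdots n_k$.*

*Proof.* We construct a $j$-valued mapping $T_j$ that has Lipschitz constant less than $L$, equals $\{0\}$ outside a bounded set, and has at least $n_2\cdots n_j$ fixed points. Start with $T_1\equiv\{0\}$.

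Suppose that $T_{j-1}(x)=\{0\}$ for $\|x\|\ge R>0$. Then the fixed points of $T_{j-1}$ have norm less than $R$. Let $S$ be an $(n_j,j)$-block. Around its $n_j$ distinguished fixed points $z$, choose disjoint balls $B(z,\delta)$ on which $S\equiv\{z,u_z\}$. Put $t=\delta/(2R)$ and define
$$T_j(x)=\{u_z\}\cup\Big(z+t\,T_{j-1}\Big(\frac{x-z}{t}\Big)\Big),\qquad x\in B(z,\delta),$$
with $T_j=S$ elsewhere. This mapping is $j$-valued. The two formulas agree for $\delta/2\le\|x-z\|\le\delta$. Hence $T_j$ is locally, and so globally, Lipschitz with the larger of the constants of $S$ and $T_{j-1}$.

Each fixed point $y$ of $T_{j-1}$ gives a fixed point $z+ty$ of $T_j$ in each of the $n_j$ balls. Theorem 3.1(ii), applied to $T_k$, completes the proof. □

The upper bounds below use successive partitions into sets of decreasing size, an idea familiar from chaining (see [17]).

**Theorem 3.3.** *Let $X$ be $q$-uniformly smooth, $N\ge1$ and $0<L<1$. There is $C=C(X,N,L)$ such that, for all $k\ge1$:*

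(i) *if $LK(X)<1$, then $2^{k-1}\le\mathcal N_{X,N}(k,L)\le C^k$;*

(ii) *if $LK(X)\ge1$, then $k!\le\mathcal N_{X,N}(k,L)\le k^{Ck}$.*

*Proof.* **Step 1: the lower bounds.** Take a unit vector $e$ and an $L/2$-Lipschitz function $\chi$ of bounded support with $\chi=1$ on $B(0,2)$. Then $x\mapsto\{0,\chi(x)e\}$ is a $(2,j)$-block for every $j\ge2$. Lemma 3.2 gives the lower bound in (i).

Now let $LK(X)\ge1$ and $j\ge2$. By Lemma 2.8, there are $y_1,\dots,y_j\in B(0,1)$ with mutual distances at least $s>1/L$. Choose $\delta>0$ with $s-2\delta>1/L$, and put
$$\varphi_i(x)=\max\Big\{0,\min\Big\{1,\frac{s-\delta-\|x-y_i\|}{s-2\delta}\Big\}\Big\},\qquad S(x)=\{\varphi_i(x)y_i:1\le i\le j\}.$$
The mapping $S$ is $1/(s-2\delta)$-Lipschitz. It equals $\{0,y_i\}$ on $B(y_i,\delta)$ and $\{0\}$ outside a bounded set. So it is a $(j,j)$-block, and Lemma 3.2 gives $k!$.

**Step 2: counting scales.** For $z\in Z$ and $r>0$, let $t(z,r)$ be the number of pairs $(i,v)$ with
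$$v\in G_i(z),\qquad(1-L)r/4\le\|v-z_i\|\le2r.\tag{3.4}$$
Suppose that $y\in Z$ and $r/4\le\|y-z\|=\|y_i-z_i\|\le r$. By the triangle inequality, the value $v$ given by (3.3) with $x=z$ satisfies (3.4). In particular, $t(z,r)\ge1$ whenever $z$ belongs to a subset of $Z$ of diameter $r$.

Let $(r_j)$ be positive numbers with $r_{j+1}\le r_j/2$. A given pair $(i,v)$ satisfies (3.4) for at most $J=1+\log_2(8/(1-L))$ of them. Therefore
$$\sum_jt(z,r_j)\le JNk.\tag{3.5}$$

**Step 3: the upper bound in (ii).** By (3.3), $Z\cap B(x,r)$ is covered by $k^N$ balls of radius $Lr$. Choose $\nu$ with $L^\nu\le1/4$. Applying the covering $\nu$ times, we partition any subset of $Z$ of diameter $r>0$ into at most $k^{N\nu}$ pieces of diameter at most $r/2$. Do this recursively, giving each piece weight $k^{-N\nu}$. By Step 2, each point undergoes at most $JNk$ partitions. Lemma 2.7 gives $|Z|\le k^{\nu JN^2k}$.

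**Step 4: the upper bound in (i).** Choose $\eta>0$ and $m\ge2$ with $(1+\eta)LK_m(X)<1$. We claim that there is $C_1=C_1(N,\eta,m)$ with the following property. If $E\subset Z$ has all mutual distances in $(r/4,r]$, and $t(\cdot,r)\le t$ on $E$ for an integer $t\ge1$, then $|E|\le C_1^t$.

Color each pair $\{y,z\}\subset E$ by the first coordinate $i$ with $\|y_i-z_i\|=\|y-z\|$, together with the number $s$ of the form $(1+\eta)^nr/4$, $n\in\mathbb Z$, for which $s\le\|y-z\|<(1+\eta)s$. The number of colors is at most some $p=p(N,\eta)\ge2$.

If $|E|\ge p^{p(mt+1)}$, then Lemma 2.6 gives $mt+1$ points whose pairs have one color $(i,s)$. Fix one of them, $z$. To each of the other $mt$ points $y$, Step 2 assigns a value $v$ satisfying (3.4) and $\|v-y_i\|\le L(1+\eta)s$. There are at most $t$ such values, so one is assigned to $m$ points. The $i$th coordinates of these points are at least $s$ apart and lie in $B(v,L(1+\eta)s)$. This contradicts the choice of $\eta$ and $m$. The claim follows with $C_1=p^{p(m+1)}$.

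Given $A\subset Z$ of diameter $r>0$, first divide it into the sets $A_t=\{z\in A:t(z,r)=t\}$, $t\ge1$. In each $A_t$ take a maximal subset with mutual distances greater than $r/4$. By the claim, this yields a partition of $A_t$ into at most $C_1^t$ pieces of diameter at most $r/2$. Give each of them weight $(2C_1)^{-t}$. The weights of all the pieces of $A$ then sum to at most $1$.

Repeating this recursively, we obtain $w(z)\ge(2C_1)^{-JNk}$ from (3.5). Hence $|Z|\le(2C_1)^{JNk}$ by Lemma 2.7. □

From now on, $N=1$ and $X$ is a Hilbert space, except in Corollary 3.9. For an integer $h\ge1$, let $\ell_h$ be the root in $(0,1)$ of
$$t^2+t^{h+1}=1.$$
Then $1/\sqrt2=\ell_1<\ell_2<\cdots$ and $\ell_h\to1$. To find the power of $k!$, we determine how many partitions into about $k$ pieces can be charged to a single value of $G_1(z)$.

**Lemma 3.4.** *Let $0<\beta<1$ and $\gamma:=\beta^2-(2L^2-1)>0$. If $R>0$, $z\in B(c,R)$ and $\|v-c\|\ge\beta R$, then*
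$$\{y\in B(c,R):\|y-v\|\le L\|y-z\|\}$$
*is contained in a ball of radius $R\sqrt{1-\gamma^2/64}$.*

*Proof.* We may assume that $c=0$, $R=1$, and the set is nonempty. Then $\|v\|\le3$, so $w=v-L^2z$ has norm at most $4$. For $y$ in the set, squaring the defining inequality gives
$$2\langle y,w\rangle\ge(1-L^2)\|y\|^2+\beta^2-L^2.$$
With $\tau=\gamma/32<1$, it follows that
$$\begin{aligned}\|y-\tau w\|^2&\le\big(1-\tau(1-L^2)\big)\|y\|^2-\tau(\beta^2-L^2)+16\tau^2\\&\le1-\tau\gamma+16\tau^2=1-\gamma^2/64.\qquad\square\end{aligned}$$

**Theorem 3.5.** *Let $X$ be a Hilbert space, $h\ge1$ and $0<L<\ell_{h+1}$. There is $C=C(h,L)$ such that $\mathcal N_{X,1}(k,L)\le C^k(k!)^h$ for all $k\ge1$.*

*Proof.* The hypothesis $L^2+L^{h+2}<1$ is equivalent to $2L^2-1<(1-L^h)/(1+L^h)$. Choose $\beta>0$ with $\beta^2$ strictly between these two numbers, and let $\gamma$ be as in Lemma 3.4. Then $L^{2h}+\beta^2(1+L^h)^2<1$. Choose $\theta<1$ such that
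$$\theta\ge\max\Big\{L,\ \tfrac12,\ \sqrt{1-\gamma^2/64}\Big\},\qquad\theta^2>L^{2h}+\beta^2(1+L^h)^2.\tag{3.6}$$
Finally, choose an integer $J\ge1$ with $\theta^J<(1-L)/8$, and put $b=2J^2$.

**Step 1: the partitions.** Let $A\subset Z$ have at least two points, and let $B(c,R)$ be the smallest ball containing it. Its center lies in the convex hull of $A$. Call $A$ *rigid* if it cannot be covered by $b$ balls of radius $\theta R$.

If $A$ is not rigid, partition it using such a cover, and give each piece weight $1/b$.

If $A$ is rigid, give the *inner* piece $A\cap B(c,\theta R)$ weight $1/2$. By (3.3) with $x=c$, the rest of $A$ splits into at most $k$ *outer* pieces, each contained in a ball of radius $LR$. Give each outer piece weight $1/(2k)$.

Discard empty pieces. In both cases every piece lies in a ball of radius $\theta R$, so it is a proper subset of $A$. Apply this procedure recursively, starting from $Z$.

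**Step 2: the depth.** Fix $z\in Z$. Let $A_0\supset\dots\supset A_{n-1}$ be the nonsingleton sets in the construction that contain $z$, with centers $c_j$ and radii $R_j$. Put
$$W_j=\{v\in G_1(z):(1-L)R_j/2\le\|v-z\|\le4R_j\}.$$
Since $A_j$ has diameter at most $2R_j$, (3.3) and the triangle inequality give
$$A_j\subset B(z,R_j/2)\cup\bigcup_{v\in W_j}\{y\in A_j:\|y-v\|\le L\|y-z\|\}.\tag{3.7}$$
In particular $W_j\ne\emptyset$, by the minimality of $R_j$. Since $R_{j+1}\le\theta R_j$, the choice of $J$ shows that
$$W_i\cap W_j\ne\emptyset\quad\Longrightarrow\quad|i-j|<J.\tag{3.8}$$
Each value therefore belongs to at most $J$ of the sets $W_j$, and $n\le Jk$.

**Step 3: the costly indices.** Call $j$ *costly* if $A_j$ is rigid and $z$ lies in one of its outer pieces. We show that at most $hk$ indices are costly.

Let $W$ be the union of those $W_j$ that have at least $b$ elements. There are at most $J|W|/b$ indices with $|W_j|\ge b$. By (3.8), the number of indices $j$ with $W_j\cap W\ne\emptyset$ is at most $2J\cdot J|W|/b=|W|$.

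Let $j$ be costly with $W_j\cap W=\emptyset$. Then $|W_j|\le b-1$, so (3.7) covers $A_j$ by at most $b$ sets. Since $A_j$ is rigid, Lemma 3.4 and (3.6) provide a value
$$v_j\in W_j\subset G_1(z)\setminus W\qquad\text{with}\qquad\|v_j-c_j\|<\beta R_j.$$

Suppose that the same value is obtained for $h+1$ such indices. Let $i$ be the first and $j$ the last. Every costly step multiplies the radius by at most $L$, so $R_j\le L^hR_i$. Also $\|c_i-c_j\|\le\beta(R_i+R_j)$.

Write $c_j$ as a convex combination $\sum_{y\in A_j}\mu_yy$. The set $A_j$ lies in an outer piece of $A_i$, and hence
$$\begin{aligned}\theta^2R_i^2\le\sum_y\mu_y\|y-c_i\|^2&=\sum_y\mu_y\|y-c_j\|^2+\|c_j-c_i\|^2\\&\le\big(L^{2h}+\beta^2(1+L^h)^2\big)R_i^2.\end{aligned}$$
This contradicts (3.6). So the number of costly indices is at most $|W|+h(k-|W|)\le hk$.

A costly step has weight at least $1/(bk)$, and any other step has weight at least $1/b$. Thus $w(z)\ge b^{-Jk}k^{-hk}$. Lemma 2.7 and the inequality $k^k\le e^kk!$ give $|Z|\le(b^Je^h)^k(k!)^h$. □

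For the matching lower bound, we need a block with $m^h$ fixed points and only $O(m)$ values. It is built from one mapping in finite dimensions.

Fix $h\ge1$, and put $\ell=\ell_h$ and $\epsilon=1-\ell^2=\ell^{h+1}$. Let $V_j\subset\mathbb R^h$ be the span of the first $j$ coordinate vectors, with $V_0=\{0\}$. Set
$$\sigma_j=\ell^{2j},\quad\rho_j=\sqrt{\epsilon\sigma_j+\ell^{2h}}\quad(0\le j<h),\qquad\sigma_h=\rho_h=0.$$
Let $d_j=\sqrt{\sigma_{j-1}-\sigma_j}$ for $1\le j\le h$, and $p_j=(d_1,\dots,d_j,0,\dots,0)$ for $0\le j\le h$. Then $\|p_j\|^2=1-\sigma_j$, and $\|p_i-p_j\|^2=\sigma_j-\sigma_i$ for $i\ge j$. Moreover,
$$\ell^2\rho_j^2=\ell^2\epsilon\sigma_j+\epsilon^2\qquad(j<h).\tag{3.9}$$

**Lemma 3.6.** *There is a mapping $\psi:\mathbb R^h\times\mathbb R\to\mathbb R^h$, $\ell$-Lipschitz for the Euclidean norms, such that $\psi(p_h,0)=p_h$ and*
$$\psi(p_j,\rho_j)=\ell^2p_j,\qquad\psi(V_j\times\mathbb R)\subset V_{j+1}\qquad(0\le j<h).$$

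*Proof.* Write $x_i=(p_i,\rho_i)$ for $0\le i\le h$, and let $w_i$ be the value prescribed at $x_i$. These data are $\ell$-Lipschitz. This is clear for two indices less than $h$, while (3.9) gives, for $i<h$,
$$\|w_h-w_i\|^2=\epsilon^2(1-\sigma_i)+\sigma_i=\ell^2(\sigma_i+\rho_i^2)=\ell^2\|x_h-x_i\|^2.$$

We extend $\psi$ successively to $V_j\times\mathbb R$ for $j=0,\dots,h-2$, with values there in $V_{j+1}$. At the beginning of step $j$, the points of the domain that lie in $V_j\times\mathbb R$ have their values in $V_j$. The remaining points of the domain are the $x_i$ with $i>j$.

Let $\Pi$ be the orthogonal projection onto $V_{j+1}$. For $i>j$,
$$\|w_i-\Pi w_i\|^2\le\sigma_{j+1}-\sigma_i\le\ell^2(\sigma_j-\sigma_i).$$
So we may define $\zeta_i\ge0$ by $\ell^2\zeta_i^2=\ell^2\|p_i-p_j\|^2-\|w_i-\Pi w_i\|^2$. Put $\tilde x_i=(p_j,\rho_i,\zeta_i)\in V_j\times\mathbb R^2$. For $x\in V_j\times\mathbb R$ and $w\in V_{j+1}$, Pythagoras' theorem gives
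$$\ell^2\|(x,0)-\tilde x_i\|^2-\|w-\Pi w_i\|^2=\ell^2\|x-x_i\|^2-\|w-w_i\|^2.\tag{3.10}$$

Define $\tilde\psi(x,0)=\psi(x)$ at those $x\in V_j\times\mathbb R$ where $\psi$ is already defined, and $\tilde\psi(\tilde x_i)=\Pi w_i$ for $i>j$. We check that $\tilde\psi$ is $\ell$-Lipschitz, and in particular well defined. By (3.10), only pairs of points $\tilde x_i$ need attention. For $j<i<h$, all the values $\Pi w_i$ equal $\ell^2p_{j+1}$, and by (3.9),
$$\|\Pi w_h-\Pi w_i\|=\epsilon\|p_{j+1}\|\le\epsilon\le\ell\rho_i\le\ell\|\tilde x_h-\tilde x_i\|.$$

Lemma 2.5 extends $\tilde\psi$ to an $\ell$-Lipschitz mapping $V_j\times\mathbb R^2\to V_{j+1}$. Set $\psi(x)=\tilde\psi(x,0)$ on $V_j\times\mathbb R$. By (3.10) again, $\psi$ is $\ell$-Lipschitz on its enlarged domain. This completes step $j$.

A last application of Lemma 2.5 extends $\psi$ to $\mathbb R^h\times\mathbb R$. The required inclusion for $j=h-1$ is automatic. □

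**Theorem 3.7.** *Let $X$ be an infinite-dimensional Hilbert space, $h\ge1$ and $\ell_h<L<1$. There is $C=C(h,L)$ such that $\mathcal N_{X,1}(k,L)\ge C^{-k}(k!)^h$ for all $k\ge1$.*

*Proof.* **Step 1: a family of contractions.** Let $m\ge2$. Choose orthonormal vectors $e_\alpha$ indexed by the words $\alpha$ of lengths $1,\dots,h$ over $\{1,\dots,m\}$, and let $E$ be their span. Let $P$ be the orthogonal projection onto the span of those $e_\alpha$ for which $\alpha$ has length less than $h$. Define a norm on $E$ by
$$\|y\|_*^2=\|y\|^2-\ell^2\|Py\|^2.$$

For a word $\omega$ of length $h$, write $\omega|j$ for its prefix of length $j$. Put $I_\omega\xi=\sum_{j=1}^h\xi_je_{\omega|j}$ for $\xi\in\mathbb R^h$, and $z_\omega=I_\omega p_h$. The $z_\omega$ are $m^h$ distinct unit vectors.

Decompose $x\in E$ as $I_\omega\xi+y$, with $y$ orthogonal to the range of $I_\omega$, and define
$$f_\omega(x)=I_\omega\psi(\xi,\|y\|_*)+\ell^2Py.$$
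The two summands are orthogonal. Therefore
$$\|f_\omega(x)-f_\omega(x')\|^2\le\ell^2\big(\|\xi-\xi'\|^2+\|y-y'\|_*^2\big)+\ell^4\|P(y-y')\|^2=\ell^2\|x-x'\|^2.$$

Clearly $f_\omega(z_\omega)=z_\omega$. Let $\omega'\ne\omega$, and let $j<h$ be the length of their longest common prefix. The decomposition of $z_{\omega'}$ relative to $\omega$ has $\xi=p_j$ and $y=I_{\omega'}(p_h-p_j)$. Here
$$\|y\|_*^2=\sigma_j-\ell^2(\sigma_j-\sigma_{h-1})=\rho_j^2,$$
so Lemma 3.6 gives
$$f_\omega(z_{\omega'})=\ell^2Pz_{\omega'}\qquad(\omega\ne\omega').\tag{3.11}$$

**Step 2: the values at a sparse vector.** Suppose that $x\in E$ has $s$ nonzero coordinates. Given $\omega$, let $j$ be the largest index with $\langle x,e_{\omega|j}\rangle\ne0$, or $j=0$ if there is none. Then $\xi\in V_j$, and the word $\omega|j$ determines both $\xi$ and $y$.

If $j<h$, then $\psi(\xi,\|y\|_*)\in V_{j+1}$. Thus in all cases $f_\omega(x)$ is determined by $\omega|j$ and at most one further letter. There are at most $s+1$ possibilities for $\omega|j$, and so
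$$|\{f_\omega(x)\}_\omega|\le(s+1)m.\tag{3.12}$$

**Step 3: the block.** Fix $\kappa\in(\ell,L)$. For small $\delta\in(0,1)$, there is a $(\kappa/\ell)$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ that equals $d$ on $[d-\delta,d+\delta]$ for each $d\in\{0,d_1,\dots,d_h\}$. The choice of $\delta$ does not depend on $m$.

Let $\pi(re)=\max\{0,\min\{r,4-r\}\}\,e$ for $r\ge0$ and unit vectors $e$. The identity
$$\|re-r'e'\|^2=(r-r')^2+rr'\|e-e'\|^2$$
shows that $\pi:X\to B(0,2)$ is nonexpansive. Put
$$\hat x=\sum_\alpha\phi(\langle\pi x,e_\alpha\rangle)\,e_\alpha.$$
The mapping $x\mapsto\hat x$ is $(\kappa/\ell)$-Lipschitz, and $\hat x$ has at most $4/\delta^2$ nonzero coordinates. Moreover, $\hat x=z_\omega$ on $B(z_\omega,\delta)$, and $\hat x=0$ when $\|x\|\ge4$.

Let $\chi$ equal $1$ on $[0,5]$, then decrease linearly to $0$ and remain there. Take its slope so small that $\operatorname{Lip}(\chi)\max_\omega\|f_\omega(0)\|\le\kappa$. Define
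$$S(x)=\{\chi(\|x\|)f_\omega(\hat x)\}_\omega.$$
This mapping is $\kappa$-Lipschitz on $\{\|x\|<5\}$ and on $\{\|x\|>4\}$, hence on $X$. It equals $\{0\}$ outside a bounded set. By (3.11), it equals $\{z_\omega,\ell^2Pz_\omega\}$ on $B(z_\omega,\delta)$. By (3.12), it has at most $C_0m$ values at each point, where $C_0=1+4/\delta^2$.

Thus $S$ is an $(m^h,j)$-block whenever $j\ge C_0m$. For each $j\ge2$, take $m=\max\{1,\lfloor j/C_0\rfloor\}\ge j/(2C_0)$, using the constant block when $m=1$. Lemma 3.2 gives
$$\mathcal N_{X,1}(k,L)\ge\prod_{j=2}^k\Big(\frac{j}{2C_0}\Big)^h\ge(2C_0)^{-hk}(k!)^h.\qquad\square$$

Theorems 3.3, 3.5 and 3.7 together give the following description.

**Corollary 3.8.** *Let $X$ be an infinite-dimensional Hilbert space. For fixed $L$, as $k\to\infty$,*
$$\mathcal N_{X,1}(k,L)=\begin{cases}e^{\Theta(k)},&0<L<\ell_1,\\ k!\,e^{O(k)},&\ell_1\le L<\ell_2,\\ (k!)^h\,e^{O(k)},&\ell_h<L<\ell_{h+1},\quad h\ge2,\end{cases}$$
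*where $e^{O(k)}$ denotes a factor between $C^{-k}$ and $C^k$, with $C=C(L)$. The same estimates hold for the largest number of fixed points of a $k$-valued $L$-Lipschitz mapping of $X$.*

The last assertion holds because the upper bounds use only (3.3), while the lower bounds were obtained from such mappings. At $L=\ell_h$ with $h\ge2$, the theorems place the maximum between $C^{-k}(k!)^{h-1}$ and $C^k(k!)^h$. We do not determine the power at these points.

Inserting the known values of $K(X)$ into Theorem 3.3 gives our last result.

**Corollary 3.9.** *Let $N\ge1$ and $0<L<1$. If $X$ is finite-dimensional and $q$-uniformly smooth, then $\mathcal N_{X,N}(k,L)$ grows exponentially in $k$. If $X=L_p[0,1]$ with $1<p<\infty$, then it grows exponentially when*
$$L<\min\{2^{-1/p},\,2^{-1+1/p}\},$$
*and it is at least $k!$ otherwise.*
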